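# W[1]-Hardness of Weakly Learning Small DNFs by Circuits of Nearly Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distribution-free PAC learning of DNF formulas from random examples when the hypothesis may be a deep circuit. We assume that the exponent of the randomized time complexity of $k$-Clique is unbounded in $k$, a worst-case assumption of the form FPT $\neq$ W[1]. Under this assumption, for every $C$ there are constants $t$ and $\gamma>0$ such that no $O(n^C)$ time algorithm learns DNF formulas on $t$ out of $n$ variables to accuracy $\frac12+n^{-C}$ using AND/OR/NOT circuits of depth $\gamma\log n/\log\log n$. Consequently DNFs, decision trees and juntas of any size tending to infinity are not weakly learnable in polynomial time by circuits of depth $o(\log n/\log\log n)$. Our hard targets are parities, and for them the depth bound is optimal up to the constant $\gamma$.

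The proof rests on a gap theorem for linear codes. Under randomized reductions it is W[1]-hard to tell whether a code of length $n$ has a nonzero word of weight $t$ or none of weight at most $n^{\varepsilon}$. Here $t$ is the parameter and $\varepsilon>0$ depends only on $t$.

## 1 Introduction

A DNF formula is an OR of terms, each of which is an AND of literals. Valiant [Val84] asked whether such formulas can be learnt efficiently from random examples drawn from an arbitrary distribution. Worst-case hardness results for this problem restrict the form of the learner's hypothesis, and the restriction matters. Learning 2-term DNF by 2-term DNF is NP-hard [PV88], yet the problem is easy if the learner may output a 2-CNF. It is therefore natural to ask how rich a hypothesis class can be ruled out from a generic worst-case assumption.

Alekhnovich, Braverman, Feldman, Klivans and Pitassi [ABF⁺08] showed that DNFs cannot be learnt by DNFs, or by ORs of halfspaces, unless NP = RP. Khot and Saket [KS08] considered *weak* learning. They proved that a 2-term DNF cannot be learnt to accuracy $\frac12+\varepsilon$ by a DNF with any constant number of terms, unless NP = RP, and they asked for an extension to polynomial size. Ghoshal and Saket [GS21] extended their theorem to arbitrary functions of constantly many halfspaces.

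Under the randomized Exponential Time Hypothesis (ETH), Koch, Strassle and Tan [KST23] proved a superpolynomial lower bound for learning logarithmic juntas by DNFs to error $1/n$. Cavalar, de Rezende, Gray and Santhanam [CdRGS26] obtained ETH-based hardness of learning monotone formulas by monotone circuits. Hirahara [Hir22] proved NP-hardness when targets and hypotheses are general programs, provided the hypothesis is only slightly larger than the target.

Hardness for *all* efficient hypotheses is known from cryptographic or average-case assumptions [ABW10, DS16, DV21, Var26]. Applebaum, Barak and Xiao [ABX08] identified obstacles to deriving it from NP-hardness.

We rule out unbounded fan-in circuits of every depth $o(\log n/\log\log n)$, assuming only that $k$-Clique has no randomized algorithms with an exponent independent of $k$. The result holds for inverse polynomial advantage and for noiseless targets that depend on a constant number of variables. The depth cannot be improved for our targets. It is also where known circuit lower bounds stop, since polynomial size circuits of depth $O(\log n/\log\log n)$ compute all of $\mathrm{NC}^1$.

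Our assumption is stronger than the assumption NP $\neq$ RP of [KS08], and the size of our targets grows with the exponent of the learner's running time. Both features reflect the fact that exhaustive search learns a function of $t$ variables by a DNF in time $n^{O(t)}$. We do not allow membership queries, with which these targets are easy to learn.

The main step concerns the minimum distance of linear codes. Over $\mathbb F_2$ the parameterized version is the Even Set problem. Its W[1]-hardness under randomized reductions, including hardness of constant factor approximation, was proved by Bhattacharyya et al. [BBE⁺21]. Extensions appear in [BCGR23, LLL24]. In the results known to us the inapproximability factor is a constant or depends only on the parameter. Fooling circuits requires a factor that grows with the block length $n$, and we obtain a positive power of $n$ for each value of the parameter.

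## 2 Overview of Our Reductions

Logarithms are to base 2. We use the following assumption.

**Hypothesis A** *There is no constant $C$ such that, for every $k$, the $k$-Clique problem on $N$-vertex graphs has a bounded-error randomized algorithm with running time $O(N^C)$.*

The algorithm and the implied constant may depend on $k$. Hypothesis A is the corresponding randomized version of FPT $\neq$ W[1], and it follows from randomized ETH [CHKX06].

### 2.1 Learning small DNFs by deep circuits

**Theorem 1** *Assume Hypothesis A. For every integer $C\ge1$ there are an integer $t$ and a constant $\gamma>0$ with the following property. No algorithm running in time $O(n^C)$ learns parities of $t$ out of $n$ variables to accuracy $\frac12+n^{-C}$, from random examples under arbitrary distributions, if its hypothesis must be either*

*(a) a circuit of depth at most $\gamma\log n/\log\log n$, or*

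*(b) a circuit of any depth that reads at most $n^\gamma$ variables.*

A parity of $t$ variables is a DNF with $2^{t-1}$ terms, a decision tree with $2^t$ leaves, and a $t$-junta. The next statement is therefore immediate.

**Corollary 2** *Assume Hypothesis A and let $s(n)\to\infty$. Then $s(n)$-term DNFs, decision trees with $s(n)$ leaves, and $s(n)$-juntas cannot be learnt from random examples in time $\mathrm{poly}(n)$, to accuracy $\frac12+1/\mathrm{poly}(n)$, by circuits of depth $o(\log n/\log\log n)$.*

The depth in Theorem 1 is optimal up to the value of $\gamma$. Gaussian elimination learns a parity by another parity, possibly on many variables, and every parity has a polynomial size circuit of depth $O(\log n/\log\log n)$.

**Overview of Reduction:** Suppose we have a binary matrix in which either $t$ columns sum to zero or every $n^\varepsilon$ columns are independent. An example is a random vector in its row space, with the label added to certain marked coordinates. In the first case a parity of $t$ coordinates recovers the label. In the second case the example is $n^\varepsilon$-wise uniform for either value of the label, and so it fools circuits.

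Sparse solutions of linear systems have been related to junta and decision tree learning in [BGGS16, KST24]. Hiding a small dependent set inside an expander is the basis of an average-case assumption in [ABW10]. Our task is to construct such a matrix from a worst-case instance.

### 2.2 Finding few dependent columns

**Theorem 3** *For every $k\ge5$ there are an integer $t$ and a constant $\varepsilon>0$, computable from $k$, such that the following holds for a computable function $g$. Given $k$ and an $N$-vertex graph $G$, a randomized algorithm running in time $g(k)N^{O(1)}$ outputs a matrix over $\{0,1,-1\}$ with $n$ columns, where $N\le n\le g(k)N^{10}$, and marks some of the columns. With probability at least $0.99$:*

*YES Case. If $G$ has a $k$-clique, then some $t$ columns, exactly one of them marked, sum to zero over the integers.*

*NO Case. If $G$ has no $k$-clique, then for every nonempty set of at most $n^\varepsilon$ columns, some row has exactly one nonzero entry in those columns.*

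Thus over every field the kernel of the matrix has a nonzero vector of weight $t$ in the YES case, and none of weight at most $n^\varepsilon$ in the NO case. In particular, approximating Even Set within any computable function of the parameter is W[1]-hard under randomized reductions.

**Overview of Reduction:** We store a clique in a symmetric $d\times d$ matrix $X$. There are $t$ *clouds*, with $t$ much larger than $d$. A *node* in a cloud is a guess for three linear combinations of the columns of $X$. Every two clouds compare their guesses through a *check*. A clique gives $t$ nodes that meet each of their checks exactly twice.

There can be many other small sets of nodes that meet no check exactly once, because nodes within one cloud can cancel. We do not try to decode these sets. We show instead that they have few degrees of freedom. A node is determined by any $d$ of its checks, so knowledge of a few nodes spreads to others. If $G$ has no clique, each such set has a subset that can be reconstructed from at most a $1/(12dt)$ fraction of its members.

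There are few subsets of this kind. A mild random deletion of nodes destroys all those of size up to $n^\varepsilon$, while the $t$ nodes of a clique survive with inverse polynomial probability.

Linear encodings of a clique were used for inapproximability by Lin [Lin21]. Pairwise comparison through a symmetric matrix is familiar from Blom's key distribution scheme [Blo84]. The spreading process is a form of bootstrap percolation, for which expansion is known to give small contagious sets [CFKR15]. We prove everything that we need about these constructions.

**Organization of the paper.** Section 3 gives definitions and the one external theorem that we use. Section 4 proves Theorem 3. Section 5 derives Theorem 1 and a version for explicitly listed examples.

## 3 Preliminaries

A *circuit* has AND and OR gates of unbounded fan-in and may negate any wire. Its size is the number of gates, and its depth is the largest number of gates on a path.

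**Definition 1** *An algorithm learns a class $\mathcal C$ to accuracy $\frac12+\delta$ if the following holds for every $f\in\mathcal C$ and every distribution $\mathcal D$ on $\{0,1\}^n$. Given independent examples $(x,f(x))$ with $x\sim\mathcal D$, it outputs, with probability at least $2/3$, a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)=f(x)]\ge\frac12+\delta$.*

**Definition 2** *A distribution on $\{0,1\}^n$ is $K$-wise uniform if its restriction to every set of at most $K$ coordinates is uniform.*

Braverman [Bra10] proved the following theorem with exponent $O(D^2)$. The exponent $O(D)$ is due to Tal [Tal17]; see also [HS19].

**Theorem 4** *There is an absolute constant $a\ge1$ such that the following holds for all $D\ge1$, $S\ge2$ and $0<\delta\le\frac12$. If $K\ge(a\log(S/\delta))^{aD}$, then the acceptance probability of a circuit of depth $D$ and size at most $S$ under any $K$-wise uniform distribution is within $\delta$ of its acceptance probability under the uniform distribution.*

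Section 5 proves the next theorem and deduces Theorem 1 from it.

**Theorem 5** *For every $k\ge5$ there are $t$ and $\gamma>0$ such that the following holds for all sufficiently large $N$. A randomized algorithm running in time $g(k)N^{O(1)}$ maps an $N$-vertex graph $G$ to a sampler for a distribution $\mathcal D$ on pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$, where $N\le n\le g(k)N^{10}$. With probability at least $0.99$:*

*YES Case. If $G$ has a $k$-clique, then $y$ equals a fixed parity of $t$ coordinates of $x$ throughout the support of $\mathcal D$.*

*NO Case. If $G$ has no $k$-clique, let $1\le D\le\gamma\log n/\log\log n$ and $\ell=n^{2\gamma/D}$. Every circuit $h$ of depth $D$ and size at most $2^\ell$ has $\Pr_{\mathcal D}[h(x)=y]\le\frac12+2^{-\ell}$. Every function $h$ of at most $n^\gamma$ variables has $\Pr_{\mathcal D}[h(x)=y]=\frac12$.*

Note that $\ell\ge\log^2n$ throughout this range of $D$. We will also use the inequality $1-e^{-x}\ge x/2$ for $0\le x\le1$.

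## 4 Reduction from Clique to Dependent Columns

**Parameters:** Fix $k\ge5$. Put $d=2k$ and $P=\binom k2$, so that $P\ge d$. Define
$$
\eta=\frac1{8P},\qquad \rho=\Big(\frac{\eta}{192d^3}\Big)^d,\qquad M=\frac{8d}{\rho},\qquad L=\frac{200d^3M^2}{\eta^2},
$$
$$
t=L^2(2PM)^P,\qquad \varepsilon=\frac1{15d^2t}.
$$
These depend only on $k$. The numbers $M,L,t$ are integers, and $P$ divides $t$.

Let $q$ be the least power of $2^t$ such that $q^k\ge N$ and $q\ge q_0(k)$. Here $q_0(k)$ is a computable bound, large enough for the estimates below that are stated for large $q$. Let $\mathbb F$ be the field with $q$ elements, and set
$$
n=q^{5d},\qquad K=n^\varepsilon=q^{1/(3dt)}.
$$
Then $N^{10}\le n\le(2^tq_0(k))^{10k}N^{10}$. Identify the vertices of the simple graph $G$ with distinct column vectors in $\mathbb F^d$ whose first $k$ coordinates are zero.

**Clouds:** There are $t$ clouds, indexed by $[t]$. Give each cloud a *type* $(r,r')$ with $1\le r<r'\le k$, using every type $t/P$ times. Choose $\alpha_1,\dots,\alpha_t\in\mathbb F^d$ independently and uniformly. For a cloud $i$ of type $(r,r')$, let
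$$
V_i=[\,\alpha_i\mid e_r\mid e_{r'}\,]\in\mathbb F^{d\times3},
$$
where $e_1,\dots,e_d$ is the standard basis.

**Nodes:** A node of cloud $i$ is a pair $(i,A)$, where $A\in\mathbb F^{d\times3}$ and the second and third columns of $A$ are adjacent vertices of $G$. The number of nodes is at most $tq^{3d}$, which is at most $q^{4d}$ for large $q$.

**Checks:** A check is a triple $(i,j,Y)$ with $i<j$ and $Y\in\mathbb F^{3\times3}$. A node $u=(i,A)$ *lies on* one check for each *direction* $j\in[t]\setminus\{i\}$, namely
$$
\chi_j(u)=\begin{cases}(i,j,V_j^{\mathsf T}A)&\text{if }i<j,\\ (j,i,A^{\mathsf T}V_j)&\text{if }j<i.\end{cases}
$$
Only nodes of clouds $i$ and $j$ can lie on $\chi_j(u)$. Given $i$ and $j$, this check determines $\alpha_j^{\mathsf T}A$. Nodes $(i,A)$ and $(j,B)$ of different clouds share a check if and only if
$$
V_j^{\mathsf T}A=B^{\mathsf T}V_i. \tag{1}
$$

**Matrix:** To form a *block*, retain each node independently with probability $q^{-1/t}$. The block has a column for each retained node and a row for each check on which a retained node lies. In the column of $u=(i,A)$, the entry in row $\chi_j(u)$ is $1$ if $i<j$ and $-1$ if $j<i$. All other entries are zero.

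Form $5q$ blocks independently, using the same vectors $\alpha_i$, and take their direct sum. For large $q$ it has at most $n$ columns. Add columns until there are exactly $n$, giving each new column a single $1$ in a new row of its own. Mark the columns that come from nodes of cloud $1$. The construction takes time $g(k)N^{O(1)}$ for a computable $g$.

We need two properties of the vectors $\alpha_i$. Say that a set $\mathcal A\subseteq\mathbb F^{d\times3}$ *collides at* $j$ if $\alpha_j^{\mathsf T}A=\alpha_j^{\mathsf T}A'$ for two distinct $A,A'\in\mathcal A$.

**Lemma 6** *For large $q$, with probability at least $0.995$ both of the following hold.*

*(G1) Any $d$ of the vectors $\alpha_1,\dots,\alpha_t$ are linearly independent.*

*(G2) Every $\mathcal A\subseteq\mathbb F^{d\times3}$ collides at no more than $4d|\mathcal A|$ indices.*

**Proof:** Property (G1) fails with probability at most $t^d\cdot d/q$.

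Property (G2) is trivial unless $s=|\mathcal A|$ satisfies $2\le s<t$. A fixed set of this size collides at a given index with probability at most $t^2/q$, independently for different indices. There are at most $q^{3ds}$ such sets, so (G2) fails with probability at most
$$
\sum_{s=2}^{t-1}q^{3ds}\,2^t\,(t^2/q)^{4ds}=2^t\sum_{s=2}^{t-1}(t^8/q)^{ds}.
$$
Both bounds tend to zero as $q$ grows. ■

Property (G1) has two consequences.

(F1) A node is determined by its cloud together with its checks in any $d$ directions.

(F2) If $w\ne u$, then $w$ lies on $\chi_j(u)$ for fewer than $d$ directions $j$.

For (F1), the checks give $\alpha_j^{\mathsf T}A$ for $d$ independent vectors $\alpha_j$. Statement (F2) follows from (F1) when $u$ and $w$ are in the same cloud. Otherwise they share at most one check.

### 4.1 Analysis

#### 4.1.1 YES Case

Let $z_1,\dots,z_k\in\mathbb F^d$ form a clique. Let $Z$ be the $k\times k$ matrix whose $r$th column consists of the last $k$ coordinates of $z_r$. The matrix
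$$
X=\begin{pmatrix}0&Z^{\mathsf T}\\ Z&0\end{pmatrix}
$$
is symmetric, and $Xe_r=z_r$ for $r\le k$. Hence $u_i=(i,XV_i)$ is a node for every $i$. By symmetry of $X$, every pair $u_i,u_j$ satisfies (1). So each check that meets these $t$ nodes meets exactly two of them, with opposite signs.

A block retains all $t$ nodes with probability $1/q$. Some block does so with probability at least $1-e^{-5}>0.99$. The corresponding columns sum to zero, and only the column of $u_1$ is marked.

#### 4.1.2 NO Case

Assume that $G$ has no $k$-clique, and fix vectors $\alpha_i$ satisfying (G1) and (G2). Lemmas 7 and 8 concern the set of all nodes, before any are deleted.

Let $U$ be a set of nodes. A direction $j$ of a node $u$ is *covered* by $U$ if some node of $U\setminus\{u\}$ lies on $\chi_j(u)$. The node $u$ is *captured* by $U$ if all but at most $\eta t$ of its directions are covered.

**Lemma 7** *A set $U$ of at most $Mt$ nodes captures fewer than $t/(2d)$ nodes.*

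**Proof:** Suppose not, and fix a set of between $t/(2d)$ and $t$ captured nodes. Call one of them *internal* if at least $\eta t$ of its directions are covered by nodes of $U$ in its own cloud, and *external* otherwise. One of the following cases occurs.

*Case 1. At least $t/(4d)$ nodes are internal.* We show that this contradicts (G2).

By (F2), the cloud of an internal node contains at least $\eta t/d$ nodes of $U$. There are at most $Md/\eta$ such clouds. So one cloud contains a set $I$ of internal nodes with
$$
\frac{\eta t}{4Md^2}\le|I|\le t.
$$
Let $J$ consist of $I$ and the nodes of $U$ in this cloud. Then $|J|\le2Mt$.

For a direction $j$, let $m_j\le t$ be the number of nodes of $I$ that share their check in direction $j$ with another node of $J$. We have
$$
\sum_jm_j\ge\eta t|I|\ge\frac{\eta^2t^2}{4Md^2}.
$$
Partition $J$ according to the check in direction $j$. A class of size $s\ge2$ contains at least $s/3$ disjoint pairs. Hence $J$ contains at least $m_j/3$ disjoint pairs, each sharing a check in direction $j$.

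Select each node of $J$ independently with probability $p=L/t$, and let $\mathcal A$ be the set of matrices of the selected nodes. Since $p^2m_j\le L^2/t\le1$, the set $\mathcal A$ collides at $j$ with probability at least
$$
1-e^{-p^2m_j/3}\ge p^2m_j/6.
$$
Taking expectations in (G2) gives
$$
\frac{L^2\eta^2}{24Md^2}\le\sum_j\frac{p^2m_j}{6}\le4d\,\mathrm E|\mathcal A|\le8dML.
$$
Thus $L\le192d^3M^2/\eta^2$, contrary to the choice of $L$.

*Case 2. At least $t/(4d)$ nodes are external.* We construct a clique.

Let $u$ be external. For all but at most $2\eta t$ directions $j$, some node of $U$ in cloud $j$ shares a check with $u$. The number of such directions of any given type is at least
$$
\frac tP-1-2\eta t\ge\frac t{2P}.
$$
Consider tuples $(w_\tau)_\tau$ that contain one node $w_\tau\in U$ of each type $\tau$. Say that a tuple *fits* $u$ if each $w_\tau$ is outside the cloud of $u$ and shares a check with $u$. There are at most $(Mt)^P$ tuples, and at least $(t/(2P))^P$ of them fit each external node. Some tuple therefore fits at least
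$$
\frac{t}{4d}(2PM)^{-P}=\frac{L^2}{4d}\ge d
$$
external nodes. Fix this tuple and $d$ such nodes $(i_1,A_1),\dots,(i_d,A_d)$.

The indices $i_1,\dots,i_d$ are distinct. Indeed, two of these nodes in the same cloud would have the same checks in $P\ge d$ directions, contradicting (F1).

Let $a_m$ be the first column of $A_m$. By (G1) there is a matrix $X\in\mathbb F^{d\times d}$ with $\alpha_{i_m}^{\mathsf T}X=a_m^{\mathsf T}$ for all $m\in[d]$. Take a type $\tau=(r,r')$ and write $w_\tau=(j,B)$. Transposing the first column of (1) gives
$$
\alpha_{i_m}^{\mathsf T}B=a_m^{\mathsf T}V_j=\alpha_{i_m}^{\mathsf T}XV_j\qquad\text{for all }m\in[d].
$$
By (G1), $B=XV_j$. Its second and third columns are $Xe_r$ and $Xe_{r'}$, so these are adjacent vertices of $G$. This holds for every type. Hence $Xe_1,\dots,Xe_k$ form a $k$-clique, a contradiction. ■

A *stopping set* is a nonempty set $H$ of nodes such that no check has exactly one node of $H$ lying on it.

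A set $S$ *determines* a node $u\notin S$ if, for at least $d$ directions $j$, some node of $S$ lies on $\chi_j(u)$. A subset $S_0\subseteq S$ *generates* $S$ if the nodes of $S\setminus S_0$ can be ordered so that each is determined by $S_0$ together with the preceding ones. A nonempty set $S$ is *compressible* if it is generated by a subset of size at most $|S|/(12dt)$.

**Lemma 8** *Every stopping set contains a compressible set.*

**Proof:** Let $H$ be a stopping set. For each $u\in H$ and each direction $j$ of $u$, fix a *partner* $p_j(u)\in H\setminus\{u\}$ lying on $\chi_j(u)$. By (F2), each node has at least $(t-1)/(d-1)\ge t/d$ distinct partners. Distinct partners come from distinct directions.

Fix $v\in H$. We claim that there are distinct partners $u_1,\dots,u_M$ of $v$, and pairwise disjoint sets $W_1,\dots,W_M$, such that $W_m$ consists of at least $\eta t/d$ partners of $u_m$.

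Suppose that these have been chosen for all indices below $m$. The set $U=W_1\cup\dots\cup W_{m-1}$ has size at most $Mt$. By Lemma 7, more than $t/(2d)\ge M$ partners of $v$ are not captured by $U$. Choose $u_m$ among them, different from $u_1,\dots,u_{m-1}$. More than $\eta t$ directions of $u_m$ are not covered, and its partners in these directions lie outside $U$. Let $W_m$ be the set of these partners. By (F2), $|W_m|\ge\eta t/d$. This proves the claim.

Now form $S_0$ by including each node of $H$ independently with probability $1/(48dt)$. Obtain $S$ from $S_0$ by repeatedly adding a node of $H$ determined by the current set, until none remains. We show that $\Pr[v\in S]\ge\frac12$.

The set $W_m$ contains $d$ disjoint groups, each of size at least $\eta t/(2d^2)$. Each group meets $S_0$ with probability at least
$$
1-e^{-\eta/(96d^3)}\ge\frac{\eta}{192d^3}.
$$
So the event $|W_m\cap S_0|\ge d$ has probability at least $\rho$. This event implies $u_m\in S$.

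These $M$ events are independent, because the sets $W_m$ are disjoint. The number that occur has mean $\mu\ge M\rho=8d$ and variance at most $\mu$. By Chebyshev's inequality, fewer than $d$ occur with probability at most $\mu/(\mu-d)^2\le\frac12$. If at least $d$ occur, then $d$ distinct partners of $v$ are in $S$, and therefore $v\in S$.

Since this holds for every $v\in H$,
$$
\mathrm E\big[\,|S|-12dt\,|S_0|\,\big]\ge\frac{|H|}2-\frac{|H|}4>0.
$$
Some outcome has $|S|>12dt|S_0|$, and for that outcome $S$ is compressible. ■

**Lemma 9** *For large $q$, the probability that a given block retains all nodes of some compressible set of size at most $K$ is at most $2q^{-3d}$.*

**Proof:** The empty set determines no node, so a compressible set has size $h\ge12dt$. We count the compressible sets of size $h\le K$ by describing them.

First give the size $s\le h/(12dt)$ of a generating subset, and list its nodes. There are at most
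$$
h\,(q^{4d})^{h/(12dt)}\le2^hq^{h/(3t)}
$$
choices. Then describe the remaining nodes in the order in which they are generated. For a node $u$, give its cloud $i$, give $d$ directions $j$, and for each of them give the position in the list of an earlier node lying on $\chi_j(u)$.

The earlier node has only one check whose pair of clouds is $\{i,j\}$, so this identifies $\chi_j(u)$. By (F1) it identifies $u$. There are at most $t(th)^d\le t^{d+1}q^{1/(3t)}$ descriptions for each such node.

A fixed set of $h$ nodes is retained with probability $q^{-h/t}$. For large $q$, the expected number of retained compressible sets of size $h$ is therefore at most
$$
\big(2t^{d+1}q^{2/(3t)}q^{-1/t}\big)^h\le q^{-h/(4t)}.
$$
Once $q^{1/(4t)}\ge2$, the sum over $h\ge12dt$ is at most $2q^{-3d}$. ■

We can now finish the NO case. For large $q$ we have $5q\cdot2q^{-3d}\le0.005$. By Lemmas 6 and 9, with probability at least $0.99$, properties (G1) and (G2) hold and no block retains a compressible set of size at most $K$. By Lemma 8, no block then retains a stopping set of size at most $K$.

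Take a nonempty set of at most $K=n^\varepsilon$ columns. If it contains one of the added columns, the private row of that column has the required property. Otherwise, take a block that the set meets. The chosen nodes of this block do not form a stopping set, so some row of the block is nonzero in exactly one of their columns. That row is zero outside the block. This proves Theorem 3.

## 5 Hardness of Learning by Deep Circuits

We first prove Theorem 5. Take $t$ and $\varepsilon$ from Theorem 3, and set $\gamma=\varepsilon/(4a)$, where $a$ is the constant of Theorem 4.

### 5.1 Construction

Let $\Gamma$ be the matrix of Theorem 3, reduced modulo 2. Let $b\in\mathbb F_2^n$ be the indicator vector of its marked columns.

**Distribution.** Choose a uniform bit $y$ and an independent uniform vector $\xi$ with one bit for each row of $\Gamma$. Output $(x,y)$, where
$$
x=\Gamma^{\mathsf T}\xi+yb.
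$$

In the analysis we assume that the conclusion of Theorem 3 holds.

### 5.2 YES Case

Let $w\in\mathbb F_2^n$ be the indicator vector of the $t$ columns that sum to zero. Then $\Gamma w=0$ and $w^{\mathsf T}b=1$. Every example therefore satisfies
$$
w^{\mathsf T}x=(\Gamma w)^{\mathsf T}\xi+y\,w^{\mathsf T}b=y.
$$

### 5.3 NO Case

No nonempty set of at most $n^\varepsilon$ columns of $\Gamma$ sums to zero. Every such set is thus linearly independent, and $\Gamma^{\mathsf T}\xi$ is $n^\varepsilon$-wise uniform. The same is true of $x$ conditioned on either value of $y$. Since $\gamma\le\varepsilon$, a function of at most $n^\gamma$ coordinates is independent of $y$.

Let $h$ have depth $D\le\gamma\log n/\log\log n$ and size at most $2^\ell$, where $\ell=n^{2\gamma/D}$. Apply Theorem 4 with $S=2^\ell$ and $\delta=2^{-\ell}$. The independence that it requires is
$$
(2a\ell)^{aD}=(2a)^{aD}\,n^{2a\gamma}\le n^{\varepsilon/2+o(1)},
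$$
which is below $\lfloor n^\varepsilon\rfloor$ for large $n$. The two conditional acceptance probabilities of $h$ consequently differ by at most $2\delta$. Hence
$$
\Pr[h(x)=y]=\frac12+\frac{\Pr[h(x)=1\mid y=1]-\Pr[h(x)=1\mid y=0]}2\le\frac12+2^{-\ell}.
$$
This proves Theorem 5.

### 5.4 Proof of Theorem 1

Fix $C$ and suppose that Theorem 1 fails for it. Then for every $k\ge5$ there is a learner as in Theorem 1 for the values $t,\gamma$ given by Theorem 5. We use it to decide $k$-Clique on all sufficiently large graphs.

Construct $\mathcal D$ and run the learner on examples from it, stopping at the learner's time bound. Reject unless the output is a circuit $h$ of form (a) or (b). Otherwise use $O(n^{2C})$ fresh examples to estimate $\Pr[h(x)=y]$ to within $n^{-C}/4$, with failure probability at most $0.01$. Accept if the estimate is at least $\frac12+n^{-C}/2$.

If $G$ has a $k$-clique, then with probability at least $0.99$ the examples are labeled by a parity of $t$ variables. We accept with probability at least $\frac23-0.02$.

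If $G$ has no $k$-clique, note that $h$ has size $O(n^C)\le2^{\log^2n}$. Unless the reduction fails, its accuracy is at most $\frac12+2^{-\log^2n}$. We accept with probability at most $0.02$.

A constant number of repetitions gives bounded error. For each fixed $k$ we have $n=O(N^{10})$, so the running time is $O(N^{C'})$ for a constant $C'$ that depends only on $C$. The cases $k<5$ take time $O(N^4)$. This contradicts Hypothesis A. ■

### 5.5 Explicitly listed examples

The gap persists when the examples form the input, as in the problem of minimizing a partially specified function.

**Corollary 10** *Fix integers $k\ge5$ and $C\ge1$, and let $t,\gamma,n$ be as in Theorem 5. For sufficiently large $N$, a randomized algorithm maps $G$ in time $n^{O(C)}$ to a list of $n^{4C+1}$ labeled points such that, with probability at least $0.98$:*

*YES Case. If $G$ has a $k$-clique, a DNF with $2^{t-1}$ terms agrees with the whole list.*

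*NO Case. Otherwise, every circuit of size at most $n^C$ and depth at most $\gamma\log n/\log\log n$ agrees with less than a $\frac12+n^{-C}$ fraction of the list.*

**Proof:** Draw the points independently from $\mathcal D$. The YES case follows from Theorem 5.

In the NO case, each circuit under consideration has accuracy at most $\frac12+n^{-C}/2$ under $\mathcal D$. By Hoeffding's inequality, its agreement with the list reaches $\frac12+n^{-C}$ with probability at most $\exp(-n^{2C+1}/2)$. There are $2^{O(n^{2C})}$ such circuits, and a union bound completes the proof. ■

In the NO case, no majority vote of an odd number $m\le n^C/2$ of these circuits agrees with the whole list either. If it did, one of the voters would agree with at least a $\frac12+\frac1{2m}$ fraction.

## 6 Conclusion

Our reduction has $t=k^{O(k^3)}$. A bound $t=O(k)$ would show, under randomized ETH, that the exponent of exhaustive search is optimal up to a constant factor for these hypothesis classes. We also do not know whether $\varepsilon$ in Theorem 3 can be made independent of $k$.

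Hardness for deeper circuits, or for circuits with parity gates, would need targets other than parities. Hardness at nearly logarithmic depth against learners with membership queries would need targets other than small juntas.
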